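# The Corners of the Information Bottleneck Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Information Bottleneck curve of two finite variables $X,Y$ is known to be differentiable when their joint distribution has no zeros. We ask where the curve can have corners when zeros are present, and how many it can have. We show that the rate at a corner is always a hypergraph entropy of $X$, and that for almost every distribution with a given support all corners are hard clusterings. As a consequence, we bound the number of corners in terms of either alphabet alone, and determine exactly which positivity assumptions guarantee differentiability. Corners can nevertheless be very numerous. A source with $n$ letters can have $2^{\Omega(n)}$ of them, and $2^{\Omega(\sqrt n)}$ of them can survive all small perturbations of the nonzero entries of a table of polynomial size.

## 1 Introduction

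A learner that compresses its data must decide how much to compress. The Information Bottleneck (IB) of Tishby, Pereira and Bialek [13] describes the options by a convex curve, which gives the rate needed to keep a given amount of information on a target. Usually the best point on this curve moves with the price we put on accuracy. At a *corner* it does not, and one representation is optimal for a whole interval of prices. For this reason Strouse and Schwab [12] proposed to select the number of clusters by the corners of a deterministic variant of the curve.

For the IB-curve itself, Gilad-Bachrach, Navot and Tishby [8, Lemma 6] proved that there are no corners if every entry $p(x,y)$ is positive, and asked for simpler conditions that ensure smoothness. Their example with zeros has a finite final slope, but its curve is a straight line. Later accounts keep the positivity assumption, or note that differentiability can fail in general [2, 3]. Since co-occurrence tables are typically full of zeros, it is natural to ask *where the corners can be, and how many there are*. We know of no earlier answer to either question.

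The obvious corners come from tables that split into blocks, where the encoder reports the common part of $X$ and $Y$ [6]. Such examples suggest that corners are hard clusterings, and that they refine one another as the rate grows. We show that the first guess holds for almost every source, though not for all, and that the second fails badly.

Corners should not be confused with the phase transitions and straight segments studied in [1, 3, 15]. A segment is a set of points that share one price, whereas a corner is a set of prices that share one point.

### 1.1 Summary of Results

Let $n=|\mathcal X|$ and $m=|\mathcal Y|$.

- In section 4 we show that the rate at a corner is the entropy of a family of sets defined by the zeros of $p(x,y)$. For almost every distribution with a given support, the family is a partition.
- In section 5 we deduce that there are at most $\min(2^{n^2},2^{2^m})$ corners. We also replace the positivity assumption of [8] by a necessary and sufficient one. In particular, one positive row suffices.
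- In section 6 we construct sources with $2^{(n-3)/2}$ corners.
- In section 7 we construct a support with $m\le(n+1)^2$ on which an open set of distributions has $2^{\sqrt{n/2}-1}$ corners attained by hard clusterings.

### 1.2 Preliminaries and Notation

All alphabets are finite, the marginals $p(x)$ and $p(y)$ are positive, and logarithms are natural. Rows of the table $p(x,y)$ are indexed by $x$. We write $\eta(t)=-t\log t$ and $h(t)=\eta(t)+\eta(1-t)$. The indicator vector of a set $A$ is $1_A$.

An *encoder* is a conditional distribution $p(\hat x|x)$, with $\hat X\to X\to Y$ a Markov chain. We discard letters $\hat x$ of probability zero and merge letters with the same posterior $p(x|\hat x)$. The *cluster* $S_{\hat x}$ is the support of this posterior. The encoder is a *hard clustering* if its clusters are disjoint.

## 2 Problem Setting

**Definition 1 (IB-function).** *For $0\le I_Y\le I(X;Y)$,*
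$$R(I_Y)=\min_{p(\hat x|x)\,:\,I(\hat X;Y)\ge I_Y} I(X;\hat X).$$

The alphabet of $\hat X$ is unrestricted. The minimum is attained and $R$ is convex [14]. Since $R(0)=0$ and $R(I_Y)\ge I_Y$, all its slopes are at least 1.

**Definition 2 (Corner).** *A corner is a point of the curve with $0<I_Y<I(X;Y)$ at which $R$ is not differentiable.*

An encoder is *optimal for* $\beta>0$ if it minimizes $L_\beta=I(X;\hat X)-\beta I(\hat X;Y)$. By convexity, an encoder with $0<I(\hat X;Y)<I(X;Y)$ attains a corner if and only if it is optimal for two different values of $\beta$.

## 3 Relation to Graph Entropy

Körner [10] studied the rate needed to describe $X$ by naming an admissible set that contains it. We use the following form of his entropy [5].

**Definition 3 (Entropy of a family).** *Let $\mathcal F$ be a family of sets covering $\mathcal X$. For a distribution $\pi$ on $\mathcal F$ let $a_\pi=\sum_S\pi(S)1_S$. Then*
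$$H_{\mathcal F}(X)=\min_\pi\ -\sum_x p(x)\log a_\pi(x).$$

When $\mathcal F$ consists of the independent sets of a graph or a hypergraph, this is its entropy. When $\mathcal F$ is a partition, it is the entropy of the block containing $X$. By strict convexity the minimizing vector $a_\pi$ is unique, and we put $w_{\mathcal F}(x)=p(x)/a_\pi(x)$.

**Lemma 1.** *If $\sum_{x\in S}p(x)/a_\pi(x)=1$ for every $S\in\mathcal F$, then $\pi$ attains the minimum.*

*Proof.* For any $\pi'$,
$$\sum_x p(x)\log\frac{a_{\pi'}(x)}{a_\pi(x)}\le\sum_S\pi'(S)\sum_{x\in S}\frac{p(x)}{a_\pi(x)}-1=0.\qquad\square$$

The zeros of the table single out the relevant sets. Let $N(x)=\{y:p(x,y)>0\}$ and $N(S)=\bigcup_{x\in S}N(x)$. A set $S$ is *closed* if it contains every $x$ with $N(x)\subseteq N(S)$. It is *connected* if it cannot be split into two nonempty parts $S',S''$ with $N(S')\cap N(S'')=\emptyset$.

## 4 The Corner Theorem

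Let $d(x,\hat x)=D_{KL}[p(y|x)\|p(y|\hat x)]$, which may be infinite.

**Theorem 1.** *Let an encoder attain a corner, and let $\mathcal F$ be its family of clusters.*

*(a) Its rate is $I(X;\hat X)=H_{\mathcal F}(X)$, and its posteriors are the restrictions of $w_{\mathcal F}$ to the clusters.*

*(b) For each $x$, the value $d(x,\hat x)$ is the same for all clusters containing $x$.*

*(c) The clusters are closed, connected, proper subsets of $\mathcal X$, and none contains another.*

Thus the possible rates of corners form a finite list that depends only on $p(x)$ and on the positions of the zeros.

**Theorem 2.** *Fix $p(x)$ and the sets $N(x)$. For Lebesgue-almost every channel $p(y|x)$ with these supports, every encoder that attains a corner is a hard clustering.*

### 4.1 The Rate at a Corner

The proof starts by comparing the exponential form of [13] at two slopes. This step is taken from [8], and goes back to rate-distortion theory [7, Section 9.4]. We include the derivation because infinite values of $d$ matter here.

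*Proof (Theorem 1).* Suppose the encoder is optimal for $\beta$. Hold its marginal $p(\hat x)$ and its distortion $d$ fixed. For any encoder $\tilde p$ on the same alphabet,
$$\sum_{x,\hat x}p(x)\tilde p(\hat x|x)\Big[\log\frac{\tilde p(\hat x|x)}{p(\hat x)}+\beta d(x,\hat x)\Big]\ \ge\ L_\beta(\tilde p)+\beta I(X;Y),$$
with equality at the given encoder. That encoder therefore minimizes the left side, whose unique minimizer is
$$p(\hat x|x)=\frac{p(\hat x)e^{-\beta d(x,\hat x)}}{Z(x,\beta)}.\tag{1}$$
Here $Z$ normalizes and $e^{-\infty}=0$. Hence $x\in S_{\hat x}$ exactly when $d(x,\hat x)<\infty$, that is, when $N(x)\subseteq N(S_{\hat x})$. So the clusters are closed.

At a corner, (1) holds for two values of $\beta$. Dividing the two equations gives (b). Substituting back, we get $p(\hat x|x)=p(\hat x)/a(x)$ for $x\in S_{\hat x}$, where $a=\sum_{\hat x}p(\hat x)1_{S_{\hat x}}$. The posteriors are thus the restrictions of $p/a$, and the rate is $-\sum_xp(x)\log a(x)$. Each posterior sums to one, so lemma 1 gives (a).

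Every cluster has $w_{\mathcal F}$-mass one, so none contains another. If $\mathcal X$ were a cluster it would be the only one, and the rate would be zero.

Finally, suppose a cluster is disconnected. Let the encoder also report which of the two parts contains $X$. Within the cluster this bit is a function of $X$ and also of $Y$, so both informations increase by the same positive amount. This lowers $L_\beta$ for every $\beta>1$, a contradiction. $\square$

### 4.2 Generic Corners Are Hard

*Proof (Theorem 2).* There are finitely many families. Fix one that satisfies (c) and has two intersecting members $S,S'$. The vector $w=w_{\mathcal F}$ does not depend on the channel.

Since $S$ is connected and not contained in $S'$, there are $x\in S\cap S'$ and $x'\in S\setminus S'$ with a common output $y_0\in N(x)\cap N(x')$. Since $S'$ is closed, there is $y_1\in N(x')\setminus N(S')$. In particular $y_1\notin N(x)$. If the family occurs at a corner, (a) and (b) require
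$$\sum_{y\in N(x)}p(y|x)\log\frac{\sum_{\xi\in S}w(\xi)p(y|\xi)}{\sum_{\xi\in S'}w(\xi)p(y|\xi)}=0 .$$
Moving mass from $p(y_1|x')$ to $p(y_0|x')$ strictly increases the left side. Every line in this direction therefore contains at most one solution, and by Fubini's theorem the solutions form a null set. $\square$

## 5 Consequences for the IB-curve

**Theorem 3.** *The curve has at most $\min(2^{n^2},2^{2^m})$ corners. For almost every distribution with a given support, the number of corners is at most the number of partitions of $\mathcal X$.*

*Proof.* Different corners have different rates. A closed set $S$ is determined by $N(S)$, so there are at most $2^{2^m}$ families of closed sets.

By Carathéodory's theorem for cones, the vector $a$ of a corner is a nonnegative combination of at most $n$ cluster indicators. Taking the inner product with $p/a$ shows that the coefficients sum to one. By lemma 1 the rate is the entropy of this subfamily, and there are at most $2^{n^2}$ such subfamilies. The last claim follows from theorem 2. $\square$

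We next determine which entries must be positive in order to rule out corners. A *pattern* is a subset of $\mathcal X\times\mathcal Y$ that meets every row and every column. The entries outside it are its *holes*.

**Theorem 4.** *Let $m\ge3$. All distributions that are positive on a given pattern have no corners if and only if some row has no hole, or no column has two holes. For $m=2$ there are never corners.*

**Lemma 2.** *Let $K$ be a function of $X$ with $M$ values. Suppose that for each value $k$, some set of outputs has probability zero in the rows with $K=k$ and probability at least $\gamma>0$ in all other rows. Then $I(K;Y)\ge cH(K)$ for every distribution of $X$, where $c>0$ depends only on $\gamma$ and $M$.*

*Proof.* Let the most likely value $k$ have probability $1-t$. With probability at least $\gamma t$ the output excludes $k$, and then the posterior of $K$ has divergence at least $\log(1/t)$ from the prior. So $I(K;Y)\ge\gamma\eta(t)$. On the other hand $H(K)\le\eta(t)+t(1+\log M)$, and $t\le M\eta(t)$ because $t\le1-1/M$. $\square$

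*Proof (Theorem 4).* The only closed set containing a positive row is $\mathcal X$, so theorem 1(c) excludes corners if such a row exists. A proper closed set is zero on some column. If no column has two zeros, all clusters at a corner would therefore be singletons, giving $I(\hat X;Y)=I(X;Y)$. If $m=2$ and no row is positive, then $Y$ is a function of $X$ and $R(I_Y)=I_Y$.

Conversely, suppose that every row has a hole and that rows $x_1,x_2$ share one. Choose a hole $K(x)\in\mathcal Y$ in each row, with $K(x_1)=K(x_2)$. The function $K$ is not constant, since the pattern meets every column.

With probability $1-\epsilon$ let $Y$ be uniform on $\mathcal Y\setminus\{K(x)\}$. Otherwise draw it from a distribution on this set that depends on $x$ and differs for $x_1$ and $x_2$. By the chain rule, every encoder satisfies
$$L_\beta(\hat X)-L_\beta(K)=\big[\beta I(K;Y|\hat X)-H(K|\hat X)\big]+\big[I(X;\hat X|K)-\beta I(\hat X;Y|K)\big].\tag{2}$$
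By lemma 2, applied to each posterior, the first bracket is nonnegative for $\beta\ge1/c$, with $c$ independent of $\epsilon\le1/2$. The second is nonnegative for $\beta\le1/\epsilon$, since $I(\hat X;Y|K)\le\epsilon I(X;\hat X|K)$. As $0<I(K;Y)<I(X;Y)$, the encoder $K$ attains a corner for small $\epsilon$. $\square$

Identity (2) also shows that the dependence on $m$ in theorem 3 must be at least exponential. For $m\ge4$ let $X=(K,b)$, where $K$ is a subset of $\{1,\dots,m-2\}$ of size $\lfloor m/2\rfloor-1$ and $b$ is a bit. Let $Y=m-b$ with probability $\epsilon_K$, and otherwise let $Y$ be uniform on $K$. For small distinct $\epsilon_K$ and $\beta\ge1/c$, it is optimal to reveal $K$, and to reveal $b$ exactly when $\beta\epsilon_K>1$. This gives one corner per subset.

These clusterings refine one another, and a chain of refinements always gives fewer than $n$ corners. The next two sections go far beyond this.

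## 6 Exponentially Many Corners

**Theorem 5.** *For every $r\ge1$ there is a distribution with $n=2r+3$ and finite $\mathcal Y$ whose curve has at least $2^r$ corners.*

In both constructions we first find a channel for which many encoders tie at one value of $\beta$. We then perturb it so that each encoder is optimal on its own interval.

### 6.1 Certificates of Optimality

Let $\Delta$ be the simplex of distributions on $\mathcal X$. The *face* of $S$ consists of the distributions with support exactly $S$. For a vector $g\ge0$ and $\nu\in\Delta$ let
$$E_g(\nu)=\eta\Big(\sum_x\nu_xg(x)\Big)-\sum_x\nu_x\eta(g(x)).$$
This function is concave, nonnegative and zero at point masses, and $E_{cg}=cE_g$.

A *channel function* is a finite sum $G=\sum_yE_{g_y}$ whose *columns* $g_y$ add up to a constant $c$. Then $G(\nu)/c$ is the mutual information across the channel $p(y|x)=g_y(x)/c$ with input $\nu$. Positive combinations of channel functions are channel functions. The entropy $H(\nu)$ is one, with columns $1_x$.

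A *potential* is a function $\Psi=G-\theta H-\ell$, with $\theta>0$ and $\ell$ linear. The next lemma is the supporting hyperplane criterion of Witsenhausen and Wyner [14].

**Lemma 3.** *If $\Psi\ge0$ on $\Delta$ and $\Psi$ vanishes at all posteriors of an encoder, then the encoder is optimal for $\beta=c/\theta$.*

*Proof.* The average of $\Psi$ over the posteriors of any encoder is $cI(X;Y|\hat X)-\theta H(X|\hat X)-\ell(p)$. This equals $\theta L_\beta$ plus a constant. $\square$

A zero of $\Psi$ with support $S$ is *firm* if the Hessian of $\Psi$ along the face is positive definite there, and
$$\sum_{y\,:\,g_y|_S=0}g_y(x)>\theta\qquad\text{for all }x\notin S.\tag{3}$$
For a point mass only (3) is required. A *small perturbation* of $\Psi$ is a potential obtained by slightly changing $\theta$, $\ell$ and the nonzero entries of the columns, and adding a channel function of small $C^2$ norm.

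**Lemma 4.** *Let $\Psi\ge0$ have finitely many zeros, all firm. There are $c_0>0$ and compact convex neighborhoods $B_i$ of the zeros, within their faces, with the following property. Every sufficiently small perturbation $\Psi'$ has Hessian at least $c_0$ on each $B_i$, and it is nonnegative on $\Delta$ if it is nonnegative on each $B_i$.*

*Proof.* The claim on Hessians follows by continuity. Let $\mu\in B_i$ have support $S$, let $\mu'$ be supported outside $S$, and put $\nu=(1-t)\mu+t\mu'$.

Every column satisfies $E_g(\nu)\ge(1-t)E_g(\mu)$. A column that vanishes on $S$ satisfies $E_g(\mu)=0$ and $E_g(\nu)\ge\eta(t)\sum_x\mu'_xg(x)$. Also $H(\nu)\le(1-t)H(\mu)+\eta(t)+t(1+\log n)$. By (3),
$$\Psi'(\nu)\ge(1-t)\Psi'(\mu)+c_1t\log(1/t)-Ct,$$
where $c_1>0$ and $C$ are uniform over small perturbations. Hence $\Psi'\ge0$ on fixed neighborhoods of the zeros in $\Delta$. Outside them $\Psi$ is bounded away from zero, and $\Psi'$ is uniformly close to $\Psi$. $\square$

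Our perturbations use the functions
$$e_t(u)=h\Big(\frac{1+tu}2\Big)-u\,h\Big(\frac{1+t}2\Big)-(1-u)\log2=\sum_{j\ge1}\frac{t^{2j}(u-u^{2j})}{2j(2j-1)},\qquad 0<t<1.$$
For $A\subseteq\mathcal X$, the function $e_t(\nu(A))$ is a smooth channel function, with columns $(1\pm t1_A)/2$.

**Lemma 5.** *Arbitrary values and first derivatives at finitely many points of $(0,1)$ are attained by a finite linear combination of the $e_t$.*

*Proof.* Otherwise a nontrivial combination of these evaluations annihilates every $e_t$. Comparing powers of $t$, it annihilates every $u-u^{2j}$, and hence $u^2(1-u^2)f(u^2)$ for every polynomial $f$. This contradicts Hermite interpolation. $\square$

### 6.2 The Construction

Let $X$ be an edge of a graph and $Y$ a random endpoint of it. The corresponding channel function is
$$G_0(\nu)=\sum_v\eta(d_v),$$
where $d_v$ is the $\nu$-mass of the edges at $v$. Bruno and Vaccaro [4] used this channel, and its relation to cliques, to prove that computing the IB is NP-hard. For a triangle it is an extreme Hamming channel, whose linear curve is noted in [3].

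We take $r+1$ triangles, numbered $0,\dots,r$, that share one edge $*$. The other two edges of triangle $i$ form *page* $i$. Put $\theta_0=2\log(3/2)/\log3\approx0.74$.

**Lemma 6.** *The potential $\Psi_0=G_0-\theta_0H$ is nonnegative. Its zeros are the point masses and the uniform distributions on the triangles, and all are firm.*

*Proof.* On one triangle with masses $s,a,b$ we have $\Psi_0=\phi(s)+\phi(a)+\phi(b)$, where $\phi(t)=\eta(1-t)-\theta_0\eta(t)$. If one mass vanishes, say $s=0$, this is $(1-\theta_0)h(a)\ge0$.

The function $\phi''(t)=\theta_0/t-1/(1-t)$ is strictly decreasing. At an interior minimum at most one mass has $\phi''<0$. The other two have the same value of $\phi'$, so they are equal. The second derivative of $2\phi(t)+\phi(1-2t)$ has the sign of $(2-\theta_0)t-(1-\theta_0)$. This function is thus concave and then convex, and has at most one interior local minimum. The point $t=1/3$ is one, since $\phi''(1/3)>0$, and its value is zero.

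For general $\nu$, let $s=\nu_*$ and let $a,b$ be the masses of the remaining edges at the two ends of $*$. Let $H_{\rm page}$ be the entropy of the page given $X\ne*$. Since $H(\nu)\le H(s,a,b)+(1-s)H_{\rm page}$,
$$\Psi_0(\nu)\ge\phi(s)+\phi(a)+\phi(b)+(1-\theta_0)(1-s)H_{\rm page}.$$
This proves nonnegativity and identifies the zeros. Condition (3) holds because an edge outside the support of a zero has an endpoint that the support does not touch, and $\theta_0<1$. $\square$

The shared edge will act as a clock. Its posterior probability reveals which pages are merged with it, so each page can be rewarded for merging at exactly the right times.

*Proof (Theorem 5).* Apply lemma 4 to $\Psi_0$. Let $\mu_i(s)$ put mass $s$ on $*$ and $(1-s)/2$ on each edge of page $i$. Write $\bar G(s)$ and $\bar H(s)$ for the values of $G_0$ and $H$ there. By symmetry, $\mu_i(s)$ is a zero of $G_0-\theta H-\lambda\nu_*$, and a critical point on its face, when
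$$\bar G-\theta\bar H=\lambda s,\qquad \bar G'-\theta\bar H'=\lambda.\tag{4}$$
Since $\bar H-s\bar H'=\log\frac2{1-s}>0$, these equations determine $\theta$ and $\lambda$ smoothly. At $s=1/3$ they give $(\theta_0,0)$, and there $\lambda'=\bar G''-\theta_0\bar H''>0$. So $\lambda<0$ for $s$ slightly below $1/3$.

**The source.** Up to normalization, give mass $(1-\epsilon)/2$ to $*$, mass 1 to page 0, and mass $\epsilon2^{-i}$ to page $i\ge1$. The two edges of a page get equal masses.

For each $J\subseteq\{0,\dots,r\}$ containing 0 we define an encoder. Its clusters are the triangles $i\in J$ and the single edges of the other pages. It sends $*$ to a triangle of $J$ with probability proportional to the mass of the page. The posteriors on these triangles are then $\mu_i(s_J)$, where
$$s_J=\frac{p(*)}{p(*)+\sum_{i\in J}p(\text{page }i)}.$$
These $2^r$ numbers are distinct, lie below $1/3$, and tend to $1/3$ as $\epsilon\to0$. Fix $\epsilon$ small.

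**The channel.** By lemma 5 there are combinations $f_i=\sum_k\gamma_{ik}e_{t_k}$ such that, for all $J$,
$$f_i'(1-s_J)=0,\qquad f_i(1-s_J)=\begin{cases}0&i\in J\\1&i\notin J.\end{cases}$$
Put $f=M\sum_ke_{t_k}$ with $M>\max|\gamma_{ik}|$. For small $\delta>0$ we use the channel function
$$G=G_0+\delta\sum_i(f+f_i)\big(\nu(\text{page }i)\big).$$

**The certificates.** Let $\theta_J,\lambda_J$ solve (4) at $s_J$, with $\bar G(s)$ replaced by $\bar G(s)+\delta f(1-s)$. For small $\delta$ we still have $\lambda_J<0$. The potential $\Psi_J=G-\theta_JH-\lambda_J\nu_*$ has a critical point at $\mu_i(s_J)$ on every triangle, with value $0$ for $i\in J$ and $\delta$ otherwise. By convexity this is its minimum on the corresponding neighborhood $B_i$.

Let $w$ equal $s_J$ at $*$, $(1-s_J)/2$ on the pages of $J$, and 1 elsewhere. For small $\tau\ge0$ consider
$$\Psi_J+\tau\sum_x\nu_x\log\frac{\nu_x}{w_x},$$
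which is a potential with parameter $\theta_J+\tau$. On the triangles of $J$ the added term is $\tau$ times the divergence from $\mu_i(s_J)$. On the other triangles it is at least $-\tau\log3>-\delta$. At point masses both terms are nonnegative. Both vanish at every posterior of the encoder. By lemmas 4 and 3, the encoder is optimal on an interval of $\beta$.

Its clusters have different output supports, and one of them merges different rows. Hence $0<I(\hat X;Y)<I(X;Y)$, and the encoder attains a corner. Its rate is $H(X)-p(*)\bar H(s_J)/s_J$. Since $\bar H(s)/s$ is strictly decreasing, the $2^r$ corners are distinct. $\square$

For $|J|\ge2$ the clusters overlap, so "almost every" cannot be removed from theorem 2.

## 7 Corners That Survive Perturbation

The previous construction uses a large target alphabet and an exactly tuned channel. Neither is needed to get more than polynomially many corners.

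**Theorem 6.** *For every $r\ge2$ there is a support with $n=2r^2$ and $m\le(n+1)^2$ with the following property. On a nonempty open set of distributions with this support, the curve has at least $2^{r-1}$ corners attained by hard clusterings.*

Take a graph with an apex and $r$ pairs of vertices $\{i_0,i_1\}$. Join every two vertices, except the two members of a pair. Let $\mathcal X$ be the set of its $2r^2$ edges. The edges at the apex are the *spokes* $\mathcal A$, and the others form the *rim* $\mathcal E$.

Each $z\in\{0,1\}^r$ selects a vertex from each pair. Let $S_z$ be the edge set of the clique on these vertices and the apex. A *flip* exchanges the vertices within some of the pairs. Flips permute the sets $S_z$ transitively, and each $S_z$ contains one edge of each orbit. Constants below may depend on $r$.

### 7.1 A Potential with Many Zeros

Let $P=H+\sum_{x\ne x'}E_{1_x+2\cdot1_{x'}}$, where the sum is over ordered pairs. This is a channel function. Let $q=e_{1/2}/e_{1/2}'(0)$. For suitable positive constants, $q(u)\ge cu(1-u)$ and $u-Cu^2\le q(u)\le u$ on $[0,1]$.

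**Lemma 7.** *There is a flip-invariant potential $\Psi=G-\theta H-\ell\ge0$, where*
$$G=G_0+\sum_{e\in\mathcal E}\kappa_eq(\nu_e)+\rho P,\qquad\kappa_e,\rho>0,$$
*and $\ell$ vanishes on the rim. Its zeros are the point masses on the rim and one point $w^z$ in the face of each $S_z$. All are firm.*

*Proof.* **Step 1: an estimate.** For large $\kappa$ let $\Phi=G_0-H+\kappa\sum_{\mathcal E}q(\nu_e)$, and suppose $\Phi(\nu)\le0$.

If a rim edge has mass $1-u\ge1/2$, then $G_0\ge\eta(u)$ and $H\le\eta(u)+u(1+\log n)$. The last term of $\Phi$ is at least $c\kappa u/2$, so $u=0$.

Otherwise $t=\nu(\mathcal E)=O(1/\kappa)$, because $c\kappa t/2\le\log n$. Suppose that $\nu$ touches $j$ pairs, and put $\alpha_j=(j-1)/(2j)$. The apex has $d_v=1-t$, and the other $d_v$ sum to $1+t$. The sum of $d_vd_{v'}$ over the spokes is therefore $1-t^2$. Over the rim it is at most $\alpha_j(1+t)^2$, by the Cauchy-Schwarz inequality (a case of the Motzkin-Straus bound [11]). Since $G_0=-\sum\nu_{vv'}\log(d_vd_{v'})$, the log-sum inequality gives
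$$\Phi(\nu)\ge-\log\Big[1-t^2+\alpha_j(1+t)^2e^{-\kappa(1-Ct)}\Big].$$
As $\Phi(\nu)\le0$ and $\kappa t=O(1)$, we get $t^2=O(e^{-\kappa})$. It follows that
$$\Phi(\nu)\ge-(\alpha_j+o(1))e^{-\kappa}.\tag{5}$$

In the other direction, give each rim edge of $S_z$ mass $e^{-\kappa}/r^2$, and spread the rest evenly over its spokes. Then $t=\alpha_re^{-\kappa}$ and $G_0-H=-(1+\kappa)t+O(t^2)$. At this point
$$\Phi\le-(\alpha_r-o(1))e^{-\kappa}.\tag{6}$$

**Step 2: the potential.** Fix $\kappa$ large, and let $\Delta_0=\{\nu:\nu(\mathcal E)\le\kappa^{-2}\}$. Choose small positive flip-invariant parameters $1-\theta$, $\rho$, $\kappa_e-\kappa$ and $l_a$ $(a\in\mathcal A)$. Let $-\lambda$ be the minimum over $\Delta_0$ of
$$Q(\nu)=\frac{G-\theta H+\sum_{\mathcal A}l_a\nu_a}{\nu(\mathcal A)}.$$
Since $\alpha_{r-1}<\alpha_r$, the bounds (5) and (6) and uniform continuity show that $\lambda>0$ and that every minimizer touches all $r$ pairs. Put
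$$\Psi=G-\theta H+\sum_{\mathcal A}(l_a+\lambda)\nu_a.$$
On $\Delta_0$ we have $\Psi=\nu(\mathcal A)(Q+\lambda)$, and everywhere $\Psi\ge\Phi$. By step 1, $\Psi\ge0$. Its zeros are the rim point masses and the minimizers of $Q$, and the latter satisfy $\nu(\mathcal E)<\kappa^{-2}$.

**Step 3: the supports.** Suppose a minimizer touches both $i_0$ and $i_1$. The sets of edges at these vertices are disjoint. Rescale $\nu$ on the two sets, keeping their total mass fixed. Along this segment $\Psi$ is $(1-\theta)[\eta(d_{i_0})+\eta(d_{i_1})]$ plus a concave function. It is strictly concave and cannot have an interior minimum.

So the support lies in some $S_z$ and touches all its vertices. If it omitted an edge of $S_z$, moving mass $u$ to that edge would change $\Psi$ by at most $(3n\rho-\theta)\eta(u)+O(u)$. This is negative for small $u$. Hence the support is exactly $S_z$.

**Step 4: firmness.** On this face, varying $l_a$ and $\kappa_e$ adds to $Q$ an arbitrary small linear function of
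$$\xi(\nu)=\big((\nu_a)_{a\in\mathcal A\cap S_z},\ (q(\nu_e))_{e\in\mathcal E\cap S_z}\big)\big/\nu(\mathcal A).$$
The first block gives the proportions among the spokes. For large $\kappa$, the second block is $C^1$-close on $\Delta_0$ to the identity map of the rim masses. So $\xi$ is an embedding.

The minimum of $Q$ is concave in these parameters, and hence differentiable almost everywhere. Where it is differentiable, its gradient equals $\xi$ at every minimizer, so the minimizer in the face is unique. Moreover, adding almost any linear function to a smooth function on an embedded manifold makes all critical points nondegenerate [9, Section 1.7]. We choose parameters with both properties. The Hessian of $\Psi$ at $w^z$ is then positive definite. Condition (3) holds as in lemma 6. $\square$

### 7.2 Separating the Corners

We extend all functions on $\Delta$ to nonnegative vectors, homogeneously of degree one. Their gradients along a face are then unchanged by scaling, and Euler's identity recovers the value from the gradient.

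For $x\ne x'$ let
$$F_{xx'}=E_{1_x+2\cdot1_{x'}}-E_{1_x}-2E_{1_{x'}}=\eta(\nu_x+2\nu_{x'})-\eta(\nu_x)-\eta(2\nu_{x'}).$$
Adding a small combination of these functions to $G$, with either sign, only rescales the columns of $P$ and preserves their sum.

**Lemma 8.** *For every positive vector $p$ and all numbers $\Gamma_{xx'}$ $(x\neq x')$, some linear combination $F$ of the $F_{xx'}$ satisfies*
$$\partial_xF(p|_S)=\sum_{x'\in S\setminus\{x\}}\Gamma_{xx'}\qquad\text{for all }S\text{ and all }x\in S.$$
*Its coefficients are $O(\max|\Gamma_{xx'}|)$, locally uniformly in $p$.*

*Proof.* The functions $F_{xx'}$ and $F_{x'x}$ vanish on faces that omit $x$ or $x'$. So it suffices to show that their gradients at $(p_x,p_{x'})$ are linearly independent. For either function,
$$\frac{p_x\,\partial_x}{p_{x'}\,\partial_{x'}}=\frac{\log(1+v)}{v\log(1+1/v)},$$
where $v=2p_{x'}/p_x$ for the first and $v=p_{x'}/(2p_x)$ for the second. The derivative of the logarithm of this ratio with respect to $\log v$ is
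$$\frac v{(1+v)\log(1+v)}+\frac1{(1+v)\log(1+1/v)}-1.$$
It is positive because $\log(1+u)<u$. The two ratios therefore differ. $\square$

*Proof (Theorem 6).* Apply lemma 4 to the potential of lemma 7, and let $B_z$ be the neighborhood of $w^z$. The $w^z$ are the restrictions of one flip-invariant positive vector $w$. Let $H_*$ be their common entropy, and let $\bar z$ be the complement of $z$. We use a small constant $\sigma>0$, and then take $\epsilon>0$ small.

**The source.** Let $p$ be the unnormalized vector obtained from $w$ as follows. For each $i\ge2$, add $\epsilon2^i/\log(1/w_e)$ to the two edges $e=1_0i_0$ and $e=1_1i_1$. Put $p^z=p|_{S_z}$ and $b_i=1[z_i=z_1]$. Since $\partial_eH(w^z)=\log(1/w_e)$,
$$H_z:=H(p^z)=H_*+\epsilon\sum_{i\ge2}2^ib_i+O(\epsilon^2).$$
We have $H_z=H_{\bar z}$ by symmetry, and $|H_z-H_{z'}|\ge\epsilon$ for $z'\notin\{z,\bar z\}$.

The sets $S_z$ and $S_{\bar z}$ are disjoint and contain all the spokes. Encoder $z$ has these two clusters, and every remaining edge as a singleton.

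**The channel.** Let $\chi(\nu)$ be the sum of $\nu_a/w_a$ over the two spokes of pair 1, so that $\chi(p^z)=1$ for all $z$. Define
$$\theta_z=\theta+\sigma(H_z-H_*),\qquad\ell_z=\ell-\tfrac\sigma2(H_z^2-H_*^2)\chi.$$
Fix $x$, and consider $\partial_x(G-\theta_zH-\ell_z)(p^z)$ for those $z$ with $x\in S_z$. By flip invariance this is one smooth function of $\epsilon b$, and it vanishes at the origin. Up to $O(\epsilon^3)$ it is a quadratic polynomial in $b$ with coefficients $O(\epsilon)$.

Now $2b_ib_j=b_i+b_j+1[z_i=z_j]-1$. For $i\ne j$, the indicator $1[z_i=z_j]$ is a sum of two indicators $1[x'\in S_z]$. Constants, including $1[x\in S_z]$, are multiples of $\sum_{x'\ne x}1[x'\in S_z]$. So the polynomial has the form in lemma 8, and can be cancelled. We obtain a single $F$, with coefficients $O(\epsilon)$, such that $\Psi_z=G+F-\theta_zH-\ell_z$ satisfies, for every $z$,
$$\nabla\Psi_z(p^z)=O(\epsilon^3),\qquad\Psi_z(p^z)=O(\epsilon^3).\tag{7}$$
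We use the channel of $G+F$. It has $2r+1+2|\mathcal E|+n^2\le(n+1)^2$ outputs.

**The certificates.** Let $\tau\in\{\epsilon^{5/2},2\epsilon^{5/2}\}$, and put $\Psi'=G+F-(\theta_z+\tau)H-\ell'$. On $S_z$ and $S_{\bar z}$, choose the coefficients of $\ell'$ so that the gradients of $\Psi'$ at $p^z$ and $p^{\bar z}$ vanish. Set its other coefficients to zero. By (7), on $S_z$,
$$\ell'=\ell_z-\tau\nabla H(p^z)+O(\epsilon^3),\tag{8}$$
and likewise on $S_{\bar z}$. Thus $\Psi'$ is a small perturbation of $\Psi$, and it vanishes at every posterior of encoder $z$. We check that it is nonnegative on the neighborhoods of lemma 4.

On $B_z$ and $B_{\bar z}$ this follows from convexity. At a rim point mass, $\Psi'$ is zero outside the two cliques, and positive inside them by (8).

For $z'\notin\{z,\bar z\}$ put $D=H_{z'}-H_z$. Then
$$\Psi_z-\Psi_{z'}=\sigma D\Big(H-\frac{H_z+H_{z'}}2\,\chi\Big).$$
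At $p^{z'}$ this has value $\sigma D^2/2$ and gradient of norm at most $C\sigma|D|$, with $C$ independent of $\sigma$ and $\epsilon$. The vector $p^{z'}$ has total mass $1+O(\epsilon)$. By (7), (8) and the Hessian bound,
$$\min_{B_{z'}}\Psi'\ge\Big(\frac\sigma3-\frac{C^2\sigma^2}{c_0}\Big)D^2-O(\epsilon^{5/2}).$$
Choose $\sigma$ so that the bracket is positive. Since $|D|\ge\epsilon$, the minimum is positive for small $\epsilon$.

By lemmas 4 and 3, encoder $z$ is optimal for two values of $\beta$. As in theorem 5, it satisfies $0<I(\hat X;Y)<I(X;Y)$. Its rate is $H(X)-2H_z/\sum_xp_x$, so we have $2^{r-1}$ distinct corners.

**Openness.** Perturb $p$ and the nonzero entries of the channel, and redefine each $\ell'$ by the same gradient condition. The required zeros remain zeros by construction. The Hessian bounds, the finitely many strict inequalities above, and the distinctness of the rates all persist. $\square$

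## 8 Conclusions and Further Research

At its corners the Information Bottleneck becomes a zero-error problem: the optimal encoder names an admissible set containing $X$, at the rate given by Körner's entropy. This description settles which positivity assumptions make the curve differentiable, and shows that corners are generically hard clusterings. These clusterings need not form a hierarchy. Their number can exceed every polynomial in the size of the table, although the corners in our examples are very shallow.

Our upper and lower bounds on this number do not match, and three questions remain. (i) The maximum for $n$ source letters lies between $2^{\Omega(n)}$ and $2^{n^2}$. Is it $2^{O(n)}$? (ii) On open sets of distributions with a fixed support, it lies between $2^{\Omega(\sqrt n)}$ and $n^n$. Is it subexponential? (iii) For $m$ target letters the maximum is at least exponential. Can it be doubly exponential?

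## References

1. S. Agmon. The information bottleneck's ordinary differential equation: first-order root-tracking for the IB. arXiv:2306.09790, 2023.
2. S. Asoodeh and F. P. Calmon. Bottleneck problems: an information and estimation-theoretic view. *Entropy*, 22(11):1325, 2020.
3. E. Benger, S. Asoodeh, and J. Chen. The cardinality bound on the information bottleneck representations is tight. In *Proc. IEEE International Symposium on Information Theory*, pages 1478–1483, 2023.
4. R. Bruno and U. Vaccaro. The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272, 2026.
5. I. Csiszár, J. Körner, L. Lovász, K. Marton, and G. Simonyi. Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica*, 10(1):27–40, 1990.
6. P. Gács and J. Körner. Common information is far less than mutual information. *Problems of Control and Information Theory*, 2(2):149–162, 1973.
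7. R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.
8. R. Gilad-Bachrach, A. Navot, and N. Tishby. An information theoretic tradeoff between complexity and accuracy. In *Proc. COLT*, pages 595–609, 2003.
9. V. Guillemin and A. Pollack. *Differential Topology*. Prentice-Hall, 1974.
10. J. Körner. Coding of an information source having ambiguous alphabet and the entropy of graphs. In *Trans. 6th Prague Conference on Information Theory*, pages 411–425, 1973.
11. T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.
12. D. J. Strouse and D. J. Schwab. The information bottleneck and geometric clustering. *Neural Computation*, 31(3):596–612, 2019.
13. N. Tishby, F. C. Pereira, and W. Bialek. The information bottleneck method. In *Proc. 37th Allerton Conference on Communication, Control and Computing*, pages 368–377, 1999.
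14. H. S. Witsenhausen and A. D. Wyner. A conditional entropy bound for a pair of discrete random variables. *IEEE Transactions on Information Theory*, 21(5):493–501, 1975.
15. T. Wu and I. Fischer. Phase transitions for the information bottleneck in representation learning. In *Proc. ICLR*, 2020.
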